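# Tight Complexity of Stochastic Optimization under the Unified Parametric Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Riabinin, Khaled and Richtárik analyze stochastic gradient descent (SGD) when every sample gradient points toward the nearest minimizer, with strength $c_1$ and slack $c_2$. For smooth interpolating losses they obtain the error $O(LR^2/(c_1^2K))+2c_2/c_1$ after $K$ steps. We determine how far this can be improved, with upper and lower bounds that match up to universal constants. The factor $c_1^{-2}$ is optimal for all methods that evaluate each sample once. If samples may be reused, the optimal factor is $c_1^{-1}$ for a single minimizer and $c_1^{-4/3}$ for a general set of minimizers. The error floor is exactly $c_2/c_1$. When it is positive, the optimal rate of approach is $1/K$ for a single minimizer and $1/\sqrt K$ for a set. The lower bounds hold for randomized algorithms with access to function values. For sets, they rest on a lifting lemma that turns a smooth Lyapunov function into the squared distance to a hidden solution set.

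## 1 Introduction

Several relaxations of convexity require the negative gradient to point toward a solution. Quasar-convexity fixes that solution in advance, while the aiming condition lets it be the nearest one. The assumption of Riabinin et al. (2025) covers both, and their analysis of SGD gives the same guarantee in both cases. We ask whether this guarantee is the best possible, and whether the two cases are equally hard.

**Problem statement.** We consider
$$\min_{x\in\mathbb R^d}\ f(x):=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)].$$
Let $\xi_1,\xi_2,\dots$ be independent samples. In one *call*, an algorithm chooses a point $x$ and an index $i$, and receives $f_{\xi_i}(x)$ and $\nabla f_{\xi_i}(x)$. It may be randomized and adaptive, and it may query and output arbitrary points. It is *one-pass* if it never repeats an index.

**The parametric assumption.** We work in the interpolation regime, with the minimum of each loss normalized to zero.

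**Assumption 1.1.** Each $f_\xi$ is nonnegative and $L$-smooth, meaning that its gradient is $L$-Lipschitz. The set $S=\{x:f(x)=0\}$ is nonempty.

**Assumption 1.2.** There is a nonempty closed set $\tilde S\subseteq S$ with $\operatorname{dist}(0,\tilde S)\le R$ such that
$$\langle\nabla f_\xi(x),x-x_p\rangle\ge c_1f_\xi(x)-c_{2\xi}$$
for all $\xi$, all $x$, and every point $x_p\in\tilde S$ nearest to $x$. Here $c_1>0$, $c_{2\xi}\ge0$ and $\mathrm E[c_{2\xi}]\le c_2$.

This is Assumption 2.5 of Riabinin et al. with the progress function of their Example 6. With the stepsize cap $c_1/(2L)$, their Corollary 2.7 gives
$$\min_{k\le K}\mathrm Ef(x^k)\le\frac{2LR^2}{c_1^2(K+1)}+\frac{2c_2}{c_1}.\tag{1}$$

**Our contributions.** We determine the one-pass, call and sample complexities of reaching the error $c_2/c_1+\varepsilon$, both for a single minimizer and for a general set. All six bounds are tight in all parameters, without logarithmic factors (Theorem 2.1). The main results are the two lower bounds for general sets, one of which has the exponent $4/3$. They show that aiming at a set is polynomially harder than aiming at a point, although one-pass methods cannot detect the difference.

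### 1.1 Brief literature review

**Upper bounds.** Gower et al. (2021) prove the complexity $O(LR^2/(c_1^2\varepsilon))$ for SGD on quasar-convex interpolating losses. Liu et al. (2023) obtain the same quadratic dependence on $1/c_1$ when $f$ satisfies aiming and quadratic growth. Islamov et al. (2024) prove convergence to a neighborhood under the $\alpha$-$\beta$ condition. Fu et al. (2023) study acceleration under other hypotheses, such as finite-sum structure or strong growth. We know of no earlier bound that improves the factor $c_1^{-2}$ under Assumptions 1.1 and 1.2.

**Lower bounds.** Hinder et al. (2020) prove the bound $\Omega(c_1^{-1}\sqrt{LR^2/\varepsilon})$ for deterministic methods with exact gradients. The closest stochastic result is due to Saad et al. (2025). They show that SGD is optimal, up to a logarithmic factor, for quasar-convex objectives under fresh additive Gaussian noise. That noise satisfies neither of our assumptions, and their oracle allows neither function values nor reuse. For finding stationary points, Arjevani et al. (2023) separate oracles with and without reuse. For convex losses, the transition from $1/K$ to $1/\sqrt K$ appears in Srebro et al. (2010).

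**Techniques we borrow.** Example 2 is a chain construction with random rotations, following Woodworth and Srebro (2016), Carmon et al. (2020) and Hinder et al. (2020). Example 3 starts from the usual hidden-sign construction for convex problems. The lifting lemma uses sup-convolution (Lasry and Lions, 1986).

Our algorithms are also variants of known ones. Method (b) below is related to randomized ODE solvers (Heinrich and Milla, 2008) and randomized midpoint schemes (Shen and Lee, 2019; Kandasamy and Nagaraj, 2024). Method (c) is same-sample extragradient (Mishchenko et al., 2020; Gorbunov et al., 2022). Method (d) is a hybrid proximal extragradient step (Solodov and Svaiter, 1999). Martínez-Rubio (2025) uses inexact proximal steps under quasar-convexity.

## 2 Main Theory & Results

We first explain why points and sets may differ. We then state the complexity theorem and describe the hard instances. Proofs are in the appendix.

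### 2.1 Discussion of Assumption 1.2

The function $U(x)=\frac12\operatorname{dist}^2(x,\tilde S)$ satisfies
$$U(x+v)\le U(x)+\langle x-x_p,v\rangle+\tfrac12\|v\|^2.\tag{2}$$
This inequality is the only property of $U$ that the analysis of SGD needs. When $\tilde S$ is a point, (2) is an equality, so a gradient computed at one point can safely be applied at another. For a set, the nearest minimizer moves with $x$, and this is no longer true.

### 2.2 Main Complexity Theorem

For $\varepsilon>0$, put
$$\delta=\frac{c_2}{c_1},\qquad T=\frac{LR^2}{\varepsilon},\qquad \rho=1+\frac\delta\varepsilon .$$
We consider algorithms that guarantee $\mathrm Ef(\hat x)\le\delta+\varepsilon$ on every instance, using a finite call budget that does not depend on the dimension. They may know $L,R,c_1,c_2$ and $\varepsilon$.

**Theorem 2.1.** *There is a universal constant $c_0>0$ such that the following holds when $c_1\le c_0$ and $\delta+\varepsilon\le c_0LR^2$. Under Assumptions 1.1 and 1.2, the smallest sufficient budgets are those in Table 1, up to universal constant factors. The lower bounds hold even when $\tilde S=S$ and $c_{2\xi}\equiv c_2$.*

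**Table 1.** Minimax complexity.

| Resource | $\tilde S$ is a point | $\tilde S$ is arbitrary |
|---|---|---|
| Calls, one-pass | $T\rho/c_1^2$ | $T\rho/c_1^2$ |
| Calls, with reuse | $T/c_1$ | $T\rho^{1/3}/c_1^{4/3}+T\rho/c_1$ |
| Samples, with reuse | $T$ | $T\rho/c_1$ |

Four methods attain these bounds. Each starts at $x^0=0$, draws a fresh $\xi$ in every round, and outputs a uniformly random point among $x^0,\dots,x^{K-1}$. We describe one round $x\mapsto x^+$, writing $g=\nabla f_\xi(x)$ and $g'=\nabla f_\xi(y)$.

**Theorem 2.2.** *Let Assumptions 1.1 and 1.2 hold with $c_1\le1/6$. Each method below achieves $\mathrm Ef(\hat x)\le\delta+\varepsilon$.*

*(a) Take $J$ gradient steps on $f_\xi$ with stepsize $\gamma=c_1/(8\rho L)$, where $1\le J\le1/c_1$. Use $K\ge8T\rho/(Jc_1^2)$.*

*(b) Let $\lambda=\min\{1/(8\rho),(c_1/(8\rho))^{1/3}\}$ and $\gamma=\lambda/L$. Draw $\tau$ from the exponential distribution with mean one, and set*
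$$y=x-\tau\gamma g,\qquad x^+=y-\gamma(g'-g).$$
*Use $K\ge T/(\lambda c_1)$.*

*(c) If $\tilde S$ is a point, set $y=x-\gamma g$ and $x^+=x-\gamma g'$ with $\gamma=1/(2L)$. Use $K\ge2T/c_1$.*

*(d) If $\tilde S$ is a point, let $\gamma=1/(2c_1L)$ and $q(y)=f_\xi(y)+\|y-x\|^2/(2\gamma)$. Starting from $x$, take $\lceil4\rho/c_1^2\rceil$ gradient steps on $q$ with stepsize $1/(2L)$. Let $y$ be the iterate with the smallest $\|\nabla q\|$, and set $x^+=x-\gamma g'$. Use $K\ge2T$.*

Thus two calls per sample suffice for the optimal call complexity in both columns.

#### 2.2.1 Special Cases

**No slack.** If $c_2=0$, then (1) is optimal among one-pass methods, including those with momentum, minibatches or adaptive stepsizes. Reuse lowers the complexity to $\Theta(LR^2/(c_1^{4/3}\varepsilon))$ for aiming losses, and to $\Theta(LR^2/(c_1\varepsilon))$ for quasar-convex losses.

**Positive slack.** The floor $2\delta$ in (1) can be lowered to $\delta$. No finite budget attains $\delta$, since all the lower bounds diverge as $\varepsilon\to0$. As the number $N$ of calls tends to infinity, the optimal excess error $\varepsilon$ has order
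$$\frac{LR^2}{c_1N}\ \text{ (point)},\qquad \sqrt{\frac{\delta LR^2}{c_1N}}\ \text{ (set)},\qquad \frac1{c_1}\sqrt{\frac{\delta LR^2}{N}}\ \text{ (one-pass)}.$$
For a set there are three phases. The excess error decays as $N^{-1}$ until $\varepsilon\asymp\delta$, then as $N^{-3/4}$ until $\varepsilon\asymp\sqrt{c_1}\,\delta$, and as $N^{-1/2}$ afterwards.

### 2.3 Examples of hard function classes

The letter $C$ denotes universal constants, and $s_\pm=\max\{\pm s,0\}$. Define
$$\Phi(s)=\int_0^s\min\{1,t_+\}\,dt,\qquad \psi(s)=\int_0^s\min\{1,(2-|t|)_+\}\,dt,\qquad \varphi(s)=\Phi(5-s)-\tfrac92 .$$
The function $\psi$ is odd, equals $s$ on $[-1,1]$, and satisfies $|\psi|\le3/2$. The function $\varphi$ is convex, equals $-s$ for $s\le4$, and is constant for $s\ge5$. Let $\vartheta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.

Rescaling arguments and values preserves $c_1$, $T$ and $\rho$. We may therefore choose convenient units in each example, with $L$ a sufficiently large universal constant.

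***Example 1 (one-pass methods).*** Normalize $\delta+4\varepsilon=1$ and $R=r$. Then $r^2\asymp T/\rho$, $r\ge1$ and $\varepsilon\le1/\rho$. Fix $z^\star\in\mathbb R^D$ with $\|z^\star\|=r$. A sample is a uniformly random unit vector $e$. Put
$$s=\frac{\|z-z^\star\|}{r},\qquad \mathbf n=\frac{z-z^\star}{\|z-z^\star\|},\qquad a=r\langle e,\mathbf n\rangle,$$
$$f_e(z)=\vartheta(2s)\Big[\delta+s^{c_1}\big(4\varepsilon+\tfrac18\psi(a)\big)\Big]+\big(\|z\|/r-2\big)_+^2,\qquad f_e(z^\star)=0.$$
This family requires $\Omega(T\rho/c_1^2)$ one-pass calls.

***Example 2 (one minimizer, with reuse).*** Normalize $\varepsilon=1/4$. Take $n=\lfloor R^2/9\rfloor$, so that $n\asymp T$ and $n\ge\delta$, and let $q=\lfloor1/(14c_1)\rfloor$. For orthonormal $e_1,\dots,e_q\in\mathbb R^D$, put $x_j=\sqrt q\langle e_j,z\rangle$, $x_0=1$ and $z^\star=3q^{-1/2}\sum_je_j$. Define
$$p(z)=\frac1q\sum_{j=1}^q\Big[\vartheta(2x_{j-1}-1)\big(\psi(x_j)+\tfrac32\big)-\big(x_j+\tfrac12\big)_-^2\Big],$$
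$$F(z)=27-\vartheta(5-\|z\|)\,(25+p(z))+\Phi(\|z\|-3).$$
Take $n$ copies $F^{(i)}$ with separate frames, and write $Z=(z_1,\dots,z_n)$ and $Z^\star=(z_1^\star,\dots,z_n^\star)$. The losses are
$$f_i(Z)=\Phi(F^{(i)}(z_i))+\delta\,\vartheta\big(2\|Z-Z^\star\|/\|Z^\star\|\big),\qquad f_0(Z)=\tfrac12\|Z-Z^\star\|^2.$$
Here and below, $f_0$ is drawn with a very small probability $\pi>0$, and otherwise the index is uniform in $\{1,\dots,n\}$. The only role of $f_0$ is to ensure $\tilde S=S$. This family requires $\Omega(T/c_1)$ calls and $\Omega(T)$ samples.

The remaining examples use the following lemma. It lets us verify Assumption 1.2 against a Lyapunov function $u$ of our choice, in place of a squared distance.

**Lemma 2.3 (lifting).** *Let $\Lambda\ge1$, $c_1\le1/24$, $b\in[0,1]$ and $\nu>0$. Let $u:\mathbb R^m\to[1,\infty)$ be $\frac1{17}$-smooth. Let $F_1,\dots,F_n$ be $\Lambda$-Lipschitz and $\Lambda$-smooth, with $F_i\le\Lambda\sqrt u$ and*
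$$\langle\nabla F_i,\nabla u\rangle\ge c_1(F_i-b)+\nu\|\nabla u\|\quad\text{wherever }F_i\ge-1.\tag{3}$$
*Then there is $\eta_0=\eta_0(\nu,\Lambda)>0$ with the following property. For every $D'$ and every unit vector $\omega\in\mathbb R^{D'}$, there are nonnegative functions $f_0,\dots,f_n$ on $\mathbb R^m\times\mathbb R^{D'}$, with a smoothness constant depending only on $\Lambda$, such that:*

1. *All $f_i$ vanish on $S=\{f_0=0\}$, and $\operatorname{dist}(0,S)\le2\sqrt{u(0)}$.*
2. *$\langle\nabla f_i(X),X-X_p\rangle\ge c_1(f_i(X)-\Phi(b))$ for all $i$, all $X$, and all nearest points $X_p\in S$.*
3. *For $i\ge1$, $f_i(x,\zeta)=\Phi(F_i(x))$ on the open set $|\langle\omega,\zeta\rangle|<\eta_0(1+\|\zeta\|)$.*

In the last two examples we normalize $\delta+2\varepsilon=1/2$ and $R=Cr$, so that $r^2\asymp T/\rho$ and $r\ge1$. Put $b=\sqrt{2\delta}$ and $\theta=1-b$. Then $\Phi(b)=\delta$ and $0<\theta\le4\varepsilon\le2/\rho$. Let $\Pi$ be the projection onto $[-5,5]^n$, and let $\Delta(t)=\|t-\Pi t\|$.

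***Example 3 (samples, general set).*** Let $n=\lceil r^2/(c_1\theta^2)\rceil$, $\sigma\in\{\pm1\}^n$ and $t^\star=3\theta\sigma$. Apply Lemma 2.3 to
$$F_i(t)=1+\theta+\varphi(\sigma_it_i)+\frac{\Phi(\|t\|-\|t^\star\|)}{\sqrt n},\qquad u(t)=1+\frac{c_1}2\|t-t^\star\|^2+\frac{\Delta(t)^2}{68}.$$
The lifted family requires $\Omega(n)$ samples. In effect, it embeds a convex problem of radius $r/\sqrt{c_1}$ in a problem whose solution set is at distance $O(r)$.

***Example 4 (the exponent $4/3$).*** Assume $c_1\le\theta^2$, and set
$$h=(34c_1\theta)^{1/3},\qquad A=272h^2,\qquad \alpha=A/r.$$
The variables are $t\in\mathbb R^n$ and $z\in\mathbb R^D$, with $n$ and $D$ large. Take orthonormal vectors $w$ and $e_{ij}$, indexed by $1\le i\le n$ and integers $|j|\le4/h+1$. Put
$$v_{ij}=e_{ij}+\alpha w,\qquad y=\langle w,z\rangle,\qquad x_{ij}=\langle e_{ij},z\rangle,\qquad s_{ij}=\langle v_{ij},z\rangle.$$
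Let $\beta(s)=\vartheta(s+1)-\vartheta(s)$ and $B(s)=\int_{-\infty}^s\beta$. Define
$$\chi(x)=h\,\psi\Big(\frac{\sqrt{x^2+A^2}-A}{h}\Big),\qquad \Gamma(z)=\vartheta(4y/r-1)\,\vartheta(4-\|z\|/r),$$
$$F_i=1+\theta+\varphi(t_i)-h^2\sum_j\beta(t_i/h-j)\,\psi(s_{ij}/h)+\Phi(\Delta(t))+\Phi(\|z\|-2r)-5\Gamma(z),$$
$$V=\frac12\|z-rw\|^2+\frac12\sum_k\big[(t_k)_-^2+(t_k-5)_+^2\big]-\frac A4\sum_{k,j}B(t_k/h-j)\,\chi(x_{kj}).$$
Set $u=1+V/34$, replace each $t_k$ by $\sigma_kt_k$ with $\sigma_k=\pm1$, and apply Lemma 2.3. The lifted family requires $\Omega(r^2(c_1\theta)^{-4/3})$ calls.

The exponent arises as follows. Sample $i$ pushes $t_i$ through cells of width $h$. In each cell, smoothness permits a sideways gradient of size $h$, along a direction whose inner product with the target $rw$ has order $h^2$. This produces alignment of order $h^3\asymp c_1\theta$, as the assumption requires. A call sees at most two cells, so it uncovers only $O(h^4)$ of the squared distance $r^2$ to the target.

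## 3 Impact Statement

This work concerns worst-case oracle complexity, and we see no direct societal risk. The lower bounds use high dimension and $c_1\le c_0$. They do not address fixed dimension, or algorithms that receive a complete description of each sampled loss.

# Appendix

## A Proofs from Section 2.2

### A.1 Proof of Theorem 2.1

The upper bounds follow from Theorem 2.2. The first row uses (a) with $J=1$. The second uses (c) and (b). The third uses (d) and (a) with $J=\lfloor1/c_1\rfloor$.

Appendix B proves the claims made in Examples 1–4. Example 1 gives both lower bounds in the first row, and Example 2 gives the rest of the first column.

Example 3 gives $\Omega(r^2/(c_1\theta^2))$ samples, and hence at least as many calls. If $c_1>\theta^2$, this quantity is at least of order $r^2(c_1\theta)^{-4/3}$. Otherwise Example 4 supplies that bound on calls. Substituting $r^2\asymp T/\rho$ and $1/\theta\ge\rho/2$ completes the table. ∎

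### A.2 Proof of Theorem 2.2

Nonnegativity and smoothness give $\|\nabla f_\xi\|^2\le2Lf_\xi$. Thus $\sqrt{f_\xi}$ is $\sqrt{L/2}$-Lipschitz, and for $t\ge0$,
$$f_\xi(x-tg)\ge(1-Lt)_+^2f_\xi(x)\ge(1-2Lt)f_\xi(x).\tag{4}$$
Suppose that one round satisfies, conditionally on $x$,
$$\mathrm EU(x^+)\le U(x)-a\Big[\Big(1-\frac1{2\rho}\Big)f(x)-\delta\Big].\tag{5}$$
Since $(1-\frac1{2\rho})(\delta+\varepsilon)=\delta+\varepsilon/2$, telescoping shows that $K\ge R^2/(a\varepsilon)$ rounds suffice. We verify (5) for each method.

**(a)** By (2), a step from $y$ changes $U$ by at most $-\gamma[(c_1-\gamma L)f_\xi(y)-c_{2\xi}]$. By (4), every inner iterate satisfies $f_\xi(y)\ge(1-\frac1{4\rho})f_\xi(x)$. Hence (5) holds with $a=J\gamma c_1$.

**(b)** The function $\phi(t)=U(x-t\gamma g)$ is locally Lipschitz, and its derivative grows at most linearly. Wherever it is differentiable, (2) forces $\phi'(\tau)=-\gamma\langle y-y_p,g\rangle$. Integration by parts gives $\mathrm E\phi(\tau)-\phi(0)=\mathrm E\phi'(\tau)$, so
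$$\mathrm E_\tau U(y)=U(x)-\gamma\,\mathrm E_\tau\langle y-y_p,g\rangle.$$
Now apply (2) at $y$. The inner products with $g$ cancel, leaving
$$\mathrm E_\tau U(x^+)\le U(x)-\gamma\,\mathrm E_\tau\langle y-y_p,g'\rangle+\tfrac{\gamma^2}2\mathrm E_\tau\|g'-g\|^2.$$
We have $\mathrm E_\tau\|g'-g\|^2\le2\lambda^2\|g\|^2\le4\lambda^2Lf_\xi(x)$. Assumption 1.2 and (4) therefore give
$$\mathrm EU(x^+)\le U(x)-\gamma c_1\big[(1-2\lambda-2\lambda^3/c_1)f(x)-\delta\big].$$
This implies (5) with $a=\gamma c_1$.

For the last two methods, $\tilde S=\{x^\star\}$ and $x^+=x-\gamma g'$. Expanding squares gives
$$U(x^+)=U(x)-\gamma\langle g',y-x^\star\rangle-\tfrac12\|x-y\|^2+\tfrac12\|y-x^+\|^2.\tag{6}$$

**(c)** Here $\|y-x^+\|\le\frac12\|x-y\|$ and $\gamma f_\xi(y)\ge\gamma f_\xi(x)-\frac54\|x-y\|^2$. Since $\frac54c_1\le\frac38$, (6) implies (5) with $a=\gamma c_1$.

**(d)** The function $q$ is nonnegative and $2L$-smooth, with $q(x)=f_\xi(x)$. The descent lemma gives $\|\nabla q(y)\|^2\le c_1^2Lf_\xi(x)/\rho$. Hence $e:=y-x^+=\gamma\nabla q(y)$ satisfies $\|e\|^2\le f_\xi(x)/(4L\rho)$. Using $\gamma g'=e+x-y$ and smoothness,
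$$c_1\gamma f_\xi(x)\le c_1\gamma f_\xi(y)+\big(\tfrac32c_1+\tfrac14\big)\|x-y\|^2+\tfrac{c_1}2\|e\|^2.$$
Then (6) gives $U(x^+)\le U(x)-\gamma(c_1f_\xi(x)-c_{2\xi})+\|e\|^2$. This implies (5) with $a=1/(2L)$. ∎

## B Proofs from Section 2.3

Fix a call budget $N$. We draw the hidden vectors and signs uniformly at random. The notation $o(1)$ refers to convergence in probability as the dimensions grow and $\pi\to0$, uniformly over algorithms with this budget. We repeatedly use the following fact.

**(R)** If a random vector of norm at most one is rotation invariant in a subspace of dimension $k$, then its inner product with a fixed unit vector has second moment at most $1/k$.

In each example we analyze an *ideal run*, whose replies are computed from explicitly revealed data. We show that it agrees with the true run with probability $1-o(1)$, and that $\mathrm Ef(\hat x)\ge\delta+2\varepsilon-o(1)$. Some fixed choice of the hidden parameters then gives $\mathrm Ef(\hat x)>\delta+\varepsilon$.

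We also use that $\Phi(\operatorname{dist}(\cdot,Q))$ is convex, $1$-Lipschitz and $1$-smooth for a closed convex set $Q$, because it is the Moreau envelope of the distance to $Q$.

### B.1 Proof for Example 1

*The assumptions hold.* For $s\le1$, the bracket in $f_e$ is at least $\frac{13}{16}s^{c_1}$. For $s\ge1$,
$$f_e\ge1-3s/16+(s-3)_+^2>0.$$
Thus $z^\star$ is the only zero of $f_e$.

The function $m(s)=\vartheta(2s)s^{c_1}$ satisfies $|m|\le Cs^2$, $|m'|\le Cs$ and $|m''|\le C$, and so does $\vartheta(2s)$. Moreover,
$$\|\nabla s\|\le1,\qquad\|\nabla^2s\|\le1/s,\qquad\|\nabla a\|\le1/s,\qquad\|\nabla^2a\|\le C/s^2.$$
Hence $f_e$ is $C$-smooth.

Write the first term of $f_e$ as $\vartheta(2s)P$. Since $a$ is constant along rays from $z^\star$, its derivative in the direction $z-z^\star$ is
$$2s\vartheta'(2s)P+c_1\vartheta(2s)(P-\delta)\ge c_1(\vartheta(2s)P-\delta).$$
The same derivative of the second term is at least twice that term. This proves Assumption 1.2.

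*The minimizer stays hidden.* Where $s>1/2$ and $|a|<1$, the gradient of the first term is $\frac18s^{c_1-1}v$, with
$$v=e+\frac{32c_1\varepsilon-(1-c_1)a}{r}\,\mathbf n.$$
The ideal run reveals $s,a,v$ at each call and replies using the formulas valid in this region. Let $W$ be the span of all chosen points and all vectors $v$ so far. We also reveal the projection $P_Wz^\star$.

Given the revealed data, the law of $z^\star$ is invariant under orthogonal maps that fix $W$ pointwise. This follows by induction, since the fresh $e$ is uniform, the revealed scalars are invariant, and the revealed vectors are equivariant. By (R), adding a query or the output to $W$ increases $\|P_Wz^\star\|^2$ by $o(1)$.

Next consider adding $v$, and let $Q=I-P_W$. The vector $e$ is independent of $(Q,\mathbf n,z^\star)$. Thus $a$, $\langle e,Q\mathbf n\rangle$ and $\langle e,Qz^\star\rangle$ are $o(1)$, while $\|Qe\|=1-o(1)$. It follows that
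$$\|Qv\|\ge1-o(1),\qquad|\langle Qv,z^\star\rangle|\le32c_1\varepsilon+o(1).$$
So $\|P_Wz^\star\|^2$ increases by at most $(32c_1\varepsilon)^2+o(1)$.

Suppose $N\le r^2/(2(32c_1\varepsilon)^2)$. Then $\|P_Wz^\star\|^2\le r^2/2+o(1)$ throughout. With probability $1-o(1)$, all queries and the output have $s>1/2$, and the two runs agree. Since $\psi$ is odd, the output then satisfies $f\ge\delta+4\varepsilon s^{c_1}\ge\delta+2\varepsilon$. ∎

### B.2 Proof for Example 2

*The assumptions hold.* On $\|z\|\le5$ we have $0\le25+p\le28$ and $\|\nabla p\|\le C$. In the frame $(e_j)$, the Hessian of $p$ is tridiagonal with bounded entries. Thus $F$ is $C$-Lipschitz and $C$-smooth. Since $\delta\le n$, all $f_i$ are $C$-smooth. They vanish at $Z^\star$, because $F(z^\star)=-1$.

The function $p$ is nondecreasing in each $x_j$, and $\partial_{x_j}p=0$ for $x_j\ge2$. Hence
$$-\langle\nabla p,z-z^\star\rangle=\sum_j(3-x_j)\,\partial_{x_j}p\ge0.$$
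If some $x_j<1$, the first such index has $\partial_{x_j}p\ge1/q$, so the sum is at least $2/q\ge28c_1$. The radial terms in $\nabla F$ are nonnegative multiples of $z$ and vanish for $\|z\|\le3$. Their inner products with $z-z^\star$ are therefore nonnegative.

If $\|z\|\ge4$, then $\langle\nabla F,z-z^\star\rangle\ge\|z\|-3\ge F/28$. If $\|z\|<4$, then $F\le28$, and $F\le0$ when all $x_j\ge1$. Thus $\langle\nabla F,z-z^\star\rangle\ge c_1F$ wherever $F>0$. The inequality passes to $\Phi(F)$, because $s\Phi'(s)\ge\Phi(s)$.

The second term of $f_i$ is at most $\delta$ and is nondecreasing along rays from $Z^\star$. This proves Assumption 1.2.

*The frames stay hidden.* At the $k$th call to block $i$, the ideal run reveals the $k$th vector of its frame, if $k\le q$. It replies using only the terms $j\le k$ of $p$, and with the second term of $f_i$ replaced by $\delta$.

By (R), with probability $1-o(1)$ the following holds for every query and for the output. In each block, either $\|z_i\|\ge5$, or $|x_j|<1/2$ for every vector that was unrevealed when the point was chosen. On this event, the omitted terms of $p$ do not affect the replies.

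Let $\kappa_i$ be the revealed fraction of frame $i$. If the algorithm uses at most $nq/6$ calls, or at most $n/6$ samples, then $\sum_i\kappa_i\le n/6$. All chosen points then satisfy
$$\|Z-Z^\star\|^2\ge4\sum_i(1-\kappa_i)>\tfrac14\|Z^\star\|^2,$$
so the two runs agree.

At the output, $F^{(i)}\ge2-3\kappa_i-3/q$. Since $q\ge6$, the average of these values is at least one. Jensen's inequality gives $f\ge(1-\pi)(\delta+\frac12)$. ∎

### B.3 Proof of Lemma 2.3

*The solution set.* Write $\zeta=\zeta_\perp+\eta\omega$ with $\zeta_\perp\perp\omega$, and let $v=(x,\zeta_\perp)$. Define
$$\tilde u(v)=u(x)+\frac{\|\zeta_\perp\|^2}{34},\qquad k(v')=\max_v\Big\{\tilde u(v)-\frac12\|v-v'\|^2\Big\},\qquad H=\sqrt{2k}.$$
The function $\tilde u$ is $\frac1{17}$-smooth, so the maximizer $v_0$ is unique, and
$$\nabla k(v')=v_0-v'=\nabla\tilde u(v_0).\tag{7}$$
The map $v'\mapsto v_0$ is $\frac{17}{16}$-Lipschitz, so $k$ is $\frac1{16}$-smooth. Nonnegativity and smoothness give $\tilde u\le k\le2\tilde u$ and $\|\nabla k\|^2\le k/8$. Consequently,
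$$\|\nabla H\|\le\tfrac14,\qquad H\text{ is }\tfrac18\text{-smooth},\qquad H\ge\max\Big\{\sqrt u,\ \frac{1+\|\zeta_\perp\|}5\Big\}.$$
Let $S=\{(v,\eta):\eta\ge H(v)\}$. Then $\operatorname{dist}(0,S)\le H(0)\le2\sqrt{u(0)}$.

*The losses.* Put $M=8\Lambda$, $\eta_1=\min\{1/8,\nu/(8\Lambda)\}$ and $\eta_0=\eta_1/10$. Set $f_i=\Phi(G_i)$, where $G_0=H(v)-\eta$ and
$$G_i=F_i(x)-\Phi\big(M(\eta-\eta_1H(v))\big)+\Phi\big(M(-\eta-\eta_1H(v))\big),\qquad i\ge1.$$
The $G_i$ are $3M$-Lipschitz, and their smoothness constants depend only on $\Lambda$. Hence so do those of the $f_i$.

On $S$ we have $G_i\le\Lambda H-\frac78MH+\frac12\le0$ for $i\ge1$, which proves claim 1. If $|\eta|<\eta_0(1+\|\zeta\|)$, then $|\eta|<2\eta_0(1+\|\zeta_\perp\|)\le\eta_1H$, which proves claim 3.

*Claim 2.* The claim is trivial where $G_i\le0$. By convexity, $\Phi'(G)(G-b)\ge\Phi(G)-\Phi(b)$. It therefore suffices to prove
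$$\langle\nabla G_i(X),X-X_p\rangle\ge c_1(G_i(X)-b)\quad\text{when }G_i(X)>0.\tag{8}$$
Such a point $X=(v,\eta)$ lies outside $S$. Write $X_p=(v',H')$ with $H'=H(v')$. Optimality of $X_p$ gives
$$X-X_p=\mu\,\mathbf n,\qquad\mathbf n=(\nabla H(v'),-1),\qquad\mu=H'-\eta>0.$$
In particular, $H(v)\le H'+\mu/16$. For $i=0$, (8) follows from $\langle\nabla G_0,\mathbf n\rangle\ge15/16$ and $G_0\le17\mu/16$.

Let $i\ge1$ and $s=(|\eta|-\eta_1H(v))_+$. The last two terms of $G_i$ have total gradient $M\min\{Ms,1\}\,(\pm\eta_1\nabla H(v),-1)$. Its inner product with $\mathbf n$ is at least $\frac M2\min\{Ms,1\}$.

*Case $Ms\ge1$.* Here $\langle\nabla G_i,\mathbf n\rangle\ge M/2-\Lambda/4\ge M/4$. Also $G_i(X)\le3M\|X-X_p\|\le6M\mu$. The left side of (8) is therefore at least $G_i(X)/24$, which suffices.

*Case $Ms<1$.* Here $F_i(x)\ge G_i(X)-\frac12>-1$, so (3) applies. The inequalities $|\eta|\le\eta_1H(v)+s$ and $H(v)\le(17H'+|\eta|)/16$ show that $\lambda:=\eta/H'$ satisfies
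$$|\lambda|\le2\eta_1+2s/H'\le\tfrac12.$$
Hence $\mu=(1-\lambda)H'\ge\frac12$.

Let $x'$ and $x_0$ be the $\mathbb R^m$ components of $v'$ and of its maximizer $v_0$. By (7),
$$x-x'=(1-\lambda)\nabla u(x_0),\qquad x-x_0=-\lambda\nabla u(x_0).$$
The second identity gives $\|\nabla u(x)-\nabla u(x_0)\|\le|\lambda|\|\nabla u(x_0)\|/17$, and thus $\|\nabla u(x_0)\|\le2\|\nabla u(x)\|$. By (7), we also have $\|\nabla u(x_0)\|\le H'/4$. Therefore
$$\|x-x'-\nabla u(x)\|\le2|\lambda|\,\|\nabla u(x_0)\|\le8\eta_1\|\nabla u(x)\|+s.$$
Combining this with (3),
$$\begin{aligned}\langle\nabla G_i,X-X_p\rangle&\ge\langle\nabla F_i(x),\nabla u(x)\rangle-\nu\|\nabla u(x)\|-\Lambda s+\tfrac14M^2s\\&\ge c_1(F_i(x)-b)+Ms.\end{aligned}$$
Since $G_i\le F_i+Ms$, this proves (8). ∎

**How the lemma is applied.** Choose $\omega$ uniformly, and run the algorithm on the losses $\Phi(F_i(x))$, $i\ge1$. Its $N+1$ chosen points are independent of $\omega$. By (R) and claim 3, outside an event of probability at most
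$$N\pi+\frac{N+1}{D'\eta_0^2},$$
this run agrees with the run on the lifted instance, and Jensen's inequality gives
$$f(\hat X)\ge(1-\pi)\,\Phi\Big(\frac1n\sum_{i=1}^nF_i(\hat x)\Big).\tag{9}$$
We choose $D'$ and $\pi$ last, so the exceptional probability is arbitrarily small. Recall that $\Phi(1)=\frac12=\delta+2\varepsilon$.

### B.4 Proof for Example 3

*The lemma applies.* The $F_i$ are convex, $2$-Lipschitz and $2$-smooth, and $u$ is $\frac1{17}$-smooth. Since $n\ge1/c_1$,
$$F_i\le7+\Delta(t)+\sqrt{c_1}\,\|t-t^\star\|\le C\sqrt u.$$
Also $u(0)\le10r^2$.

We have $F_i(t^\star)=b-\theta$ and $\langle t,t-\Pi t\rangle\ge\Delta(t)^2$. The gradient of $\varphi(\sigma_it_i)$ has nonnegative inner product with $t-\Pi t$. Convexity now gives
$$\langle\nabla F_i,\nabla u\rangle\ge c_1(F_i-b)+c_1\theta+\frac{\Phi'(\|t\|-\|t^\star\|)\,\Delta(t)^2}{34\sqrt n\,\|t\|},$$
where the last term is zero near $t=0$. The surplus over $c_1(F_i-b)$ is at least $c_1\theta$ and grows linearly at infinity. Since $\nabla u$ grows at most linearly, (3) holds for some $\nu>0$.

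*The signs stay hidden.* All replies about sample $i$ are determined by $\sigma_i$. Suppose the algorithm uses at most $n/64$ samples, and set
$$Y=\frac{\langle\sigma,\hat t\rangle_+}{\sqrt n\,\|\hat t\|}\in[0,1],$$
with $Y=0$ if $\hat t=0$. The revealed signs contribute at most $1/8$ to $Y$. The other signs are conditionally independent and uniform, so they contribute at most $1/\sqrt n\le1/8$ in expectation. Thus $\mathrm EY\le1/4$.

Using $\varphi(s)\ge-s$, $\Phi(s)\ge(s-\frac12)_+$ and $1/\sqrt n\le\theta$, we obtain
$$\frac1n\sum_iF_i(\hat t)\ge1+\theta-\frac{Y(\|t^\star\|+\frac12)}{\sqrt n}\ge1+\theta-4\theta Y.$$
The variable $\Phi(1+\theta-4\theta Y)$ is bounded by $3/2$ and has expectation at least $\Phi(1)$. Inequality (9) completes the proof. ∎

### B.5 Proof for Example 4

For small $c_0$ we have $h\le1/2000$, and hence $4A\le h$. The condition $c_1\le\theta^2$ gives $h^6\le34^2c_1\theta^4$, so we also have $h^2\le\theta/3$.

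Write $\beta_j=\beta(t_i/h-j)$. These numbers are nonnegative, at most two are nonzero, and their sum is at most one. The sum equals one for $|t_i|\le4$ and vanishes for $|t_i|\ge4+2h$. Also $0\le B\le1$ and $\sum_j|\beta'(t_i/h-j)|\le3$. Sign changes are isometries, so we take all $\sigma_k=1$ in Steps 1–3.

**Step 1: regularity.** The definition of $\chi$ gives
$$0\le\chi(x)\le\min\Big\{\frac{3h}2,\frac{x^2}{2A}\Big\},\qquad|\chi'(x)|\le\min\Big\{1,\frac{|x|}A\Big\},\qquad|\chi''|\le\frac2A\ \text{ a.e.}$$
Since $\sqrt{x^2+A^2}-A\ge x^2/(|x|+2A)$, it also gives
$$\chi(x)\ge\tfrac1{17}\min\{|x|,2h\}\quad\text{for }|x|\ge A/8.\tag{10}$$

The Hessian of the last term of $V$ is block diagonal over $k$. In each block, the $x_{kj}$ diagonal entries are bounded by $1/2$, and the $t_k$ diagonal entry by $306h$. The only other nonzero entries pair $t_k$ with at most two $x_{kj}$, and they are bounded by $68h$. Hence $V$ is $2$-smooth and $u$ is $\frac1{17}$-smooth.

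The last term of $V$ is at most $\frac18\sum x_{kj}^2$ in absolute value. Therefore
$$V\ge\tfrac38\|z-rw\|^2+\tfrac12\sum_k\big[(t_k)_-^2+(t_k-5)_+^2\big]\ge0.$$
The $F_i$ are $C$-Lipschitz and $C$-smooth, because at most two cells are active, $\|v_{ij}\|\le2$ and $r\ge1$. Define
$$E=(t_i)_-+\Phi(\Delta(t))+\Phi(\|z\|-2r).$$
Then $E\le C\sqrt V$ and
$$F_i-b\le3\theta+E.\tag{11}$$
Thus $F_i\le C\sqrt u$. Finally, $u(0)\le2r^2$.

**Step 2: alignment.** We bound the contribution of each term of $F_i$ to $\langle\nabla F_i,\nabla V\rangle$.

*The two penalties.* The last term of $V$ has zero $t_k$ derivative when $|t_k|\ge5$. Hence $\langle t-\Pi t,\nabla_tV\rangle\ge\Delta(t)^2$, and $\Phi(\Delta(t))$ contributes at least $\Phi(\Delta(t))$. For $\|z\|\ge2r$,
$$\langle z,\nabla_zV\rangle\ge\tfrac34\|z\|^2-r\|z\|\ge\tfrac14\|z\|^2.\tag{12}$$
Thus $\Phi(\|z\|-2r)$ contributes at least a quarter of its value.

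*The term $-5\Gamma$.* Its gradient is $-aw+a'z$ with $a,a'\ge0$. Here $a=0$ unless $y<r/2$, and $a'=0$ unless $\|z\|>3r$. By (12) and the identity $\langle w,\nabla_zV\rangle=y-r$, its contribution is nonnegative.

*The remaining terms, in $t_i$.* Their derivative is within $4.5h$ of $\varphi'(t_i)$, and it vanishes for $t_i\ge5$. For $t_i<5$,
$$\partial_{t_i}V=-(t_i)_--68h\sum_j\beta_j\chi(x_{ij}).$$
For $t_i\le4$, the contribution is therefore at least $\frac12(t_i)_-+34h\sum_j\beta_j\chi(x_{ij})$. For $t_i>4$, it is at least $-459h^3\ge-h^2$.

*The remaining terms, in $z$.* Their gradient is $-h\sum_j\beta_j\psi'(s_{ij}/h)v_{ij}$, and
$$\langle v_{ij},\nabla_zV\rangle=s_{ij}-A-\tfrac A4B(t_i/h-j)\chi'(x_{ij})\le s_{ij}-\tfrac34A.$$
The contribution is at least $h\sum_j\beta_j\psi'(s_{ij}/h)(\frac34A-s_{ij})$, which is at least $-2h^2$.

Adding these bounds gives, at every point,
$$\langle\nabla F_i,\nabla V\rangle\ge E/4-3h^2.\tag{13}$$
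For $|t_i|\le4$, they give the sharper estimate
$$\langle\nabla F_i,\nabla V\rangle\ge\frac E4+h\sum_j\beta_j\Big[34\chi(x_{ij})+\psi'(s_{ij}/h)\big(\tfrac34A-s_{ij}\big)\Big].\tag{14}$$

**Step 3: verification of (3).** Let $F_i\ge-1$. We claim that
$$\langle\nabla F_i,\nabla V\rangle\ge(E+hA)/8.\tag{15}$$
If $E>1/2$, this follows from (13).

Suppose $E\le1/2$. Then $t_i\ge-1/2$ and $\|z\|\le3r$. If $t_i>4$, then $\varphi(t_i)\le-4$. If $y>r/2$, then $\Gamma=1$. Either would force $F_i<-1$. Hence $|t_i|\le4$ and $-3r\le y\le r/2$, which gives
$$x_{ij}-3A\le s_{ij}\le x_{ij}+A/2.$$
Each bracket in (14) is then at least $A/8$:

- If $|x_{ij}|\le A/8$, then $|s_{ij}|\le4A\le h$. Thus $\psi'(s_{ij}/h)=1$, and $\frac34A-s_{ij}\ge A/8$.
- If $|x_{ij}|>A/8$, the second summand is at least $-\min\{|x_{ij}|,2h\}$. By (10), the first is at least $2\min\{|x_{ij}|,2h\}$.

Since $\sum_j\beta_j=1$, this proves (15). Consequently,
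$$\langle\nabla F_i,\nabla u\rangle\ge E/272+h^3\ge2c_1(E+3\theta).$$
By (11), the surplus over $c_1(F_i-b)$ is at least $c_1(E+3\theta)$. This is bounded away from zero and grows at least linearly in $\|(t,z)\|$. Hence (3) holds for some $\nu>0$, and Lemma 2.3 applies with a universal $\Lambda$.

**Step 4: the direction $w$ stays hidden.** Suppose
$$N\le\frac1{3200\,\alpha^2}\asymp r^2(c_1\theta)^{-4/3}.$$
The ideal run omits $\Gamma$ from $F_i$. A reply is then determined by $i$, $\sigma_i$ and the at most two vectors $v_{ij}$ with $|\sigma_it_i/h-j|<1$. We reveal these data.

Let $W$ be the span of the $k\le2N$ vectors revealed so far. Their Gram matrix is $I+\alpha^2\mathbf1\mathbf1^\top$, and each has inner product $\alpha$ with $w$. Hence
$$\|P_Ww\|^2=\frac{k\alpha^2}{1+k\alpha^2}\le\frac1{1600}.$$
The choice of vectors to reveal depends only on earlier revealed data and on randomness independent of the frame. Given the revealed data, $w-P_Ww$ is therefore rotation invariant in $W^\perp$.

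By (R), with probability tending to one as $D\to\infty$, every query and the output satisfy $y\le\|z\|/20$. At such points, either $y<r/4$ or $\|z\|>4r$, so $\Gamma$ vanishes in a neighborhood. The ideal run thus agrees with the run on $\Phi(F_i)$.

**Step 5: the output is inaccurate.** Let $(t,z)$ be the output of the ideal run. We have $\varphi(s)\ge-s$ and $\Phi(\Delta)\ge\Delta/\sqrt n-1/(2n)$. When $\Gamma(z)=0$, these give
$$\frac1n\sum_iF_i\ge1+\frac\theta2-\frac{\langle\sigma,t\rangle}n+\Phi(\Delta(t))\ge1+\frac\theta2-\frac{\langle\sigma,\Pi t\rangle}n-\frac1{2n}.$$
The revealed signs contribute at most $5N$ to $\langle\sigma,\Pi t\rangle$. The contribution of the others has conditional mean zero and variance at most $25n$.

Choose first $n$ large, and then $D$ large. With probability $1-o(1)$, the average of the $F_i$ at the output is at least one. By (9), $\mathrm Ef(\hat X)\ge\delta+2\varepsilon-o(1)$. ∎
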